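# The Price of an Unrepresentative Trial When Combining Observational and Randomized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A large confounded study can supply a representation of the covariates, leaving a small randomized trial to correct only a simple head. Hatt et al. (2022) proposed this approach to heterogeneous treatment effects. They stated a bound in which the mismatch between trial and target populations multiplies only the cost of the head. We determine what the mismatch really costs.

We consider bounded outcomes, a shared representation that satisfies their transfer condition with constant $\gamma$, and arbitrary finite classes, of log-size $D$ for the observational model and $B\le D$ for the bias. The target-to-trial density ratio is unknown and lies in $[1/A,\kappa]$, where $\kappa,A\ge2$. The data are $n$ randomized subjects, $N\ge n$ observational records, and the covariates of $m\ge n$ members of the trial population. In the worst case over classes, the minimax squared error is, up to universal constants,

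$$\min\left\{1,\ \frac{\kappa B}{n}+\frac{\kappa D}{\,n+\frac{N}{\gamma A}+m\log\left(1+\frac{\kappa N}{\gamma m}\right)}\right\}.$$

In the original setting ($m=n$, $A=\infty$), observational data therefore help only logarithmically, and no estimator satisfies the earlier bound. Additional covariates from the trial population restore the intended gain, without further randomization. One reweighting procedure attains the rate with no density-ratio model and no knowledge of $\gamma$, $\kappa$ or $A$.

## 1. Introduction

Observational studies and randomized trials have opposite defects. A study covers the population of interest, but its outcomes are confounded. A trial has unconfounded outcomes, but it is small and recruits from a different population.

Hatt et al. (2022) combine the two in two steps. They fit a representation and confounded heads to $N$ observational records, and then fit a bias function on that representation to $n$ randomized subjects. Their main theorem bounds the squared error of the estimated effect by

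$$\tilde O\left(\frac{\mathcal C_\Phi+\mathcal C_{\mathcal H}}{\sqrt N}+\frac{d_\infty\,\mathcal C_{\mathcal B}}{\sqrt n}\right).\tag{1}$$

The constants $\mathcal C$ measure the complexity of the three function classes, and $d_\infty$ is the largest target-to-trial density ratio in representation space. If (1) held, the necessary trial size would be independent of the complexity of the representation. The bound also motivates their algorithm, CorNet, which balances the two populations in representation space.

The proof of (1) has a gap. The first lemma of their Appendix C.1 asserts that the unweighted trial loss converges to the loss in the target population, whereas it converges to the loss in the trial population. A representation that is accurate for almost everyone may be wrong on precisely the patients whom the trial over-recruits. Importance weighting would repair this if the density ratio were known. The question is whether any method can repair it from data.

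Our **contributions** are as follows.

1. We find the minimax error up to universal constants, in the worst case over finite classes with bounded outcomes. The lower bound rules out (1) for every estimator.
2. We give an adaptive procedure that attains this error. It reweights the trial against the possible errors of the representation, and can use covariates of patients who were never enrolled.
3. We also find the minimax error for well-conditioned heads, such as those of CorNet, when over-recruitment is unrestricted. There, reweighting makes the cost of the mismatch second order.

*Table 1: Overview.*

| Question | Answer | Details in |
|---|---|---|
| How should the populations be balanced? | By weights on the trial subjects | Section 4, Theorem 1 |
| What does an unrepresentative trial cost? | The rate in the abstract | Theorem 2 |
| Do well-conditioned heads help? | Yes, given enough trial covariates | Theorem 3 |
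| When does a small trial suffice? | With extra covariates, bounded over-recruitment, or an exponentially large study | Section 5.4 |

## 2. Related Work

**(i) Combining observational and randomized data.** Kallus et al. (2018) use a trial to fit a parametric correction to a confounded estimate. Oprescu and Kallus (2024) apply the shared-representation approach to instruments. Chen et al. (2021) find minimax rates for an average effect in terms of the size of the bias. Du et al. (2026) give an oracle inequality under non-overlap, and Jung and Yang (2026) fuse the sources through a calibrated estimate of the density ratio.

*Difference to this work:* We obtain matching bounds on the interaction between a learned representation and an unknown covariate shift.

**(ii) Transfer learning and covariate shift.** The transfer condition comes from the task diversity of Tripuraneni et al. (2020). Zhang et al. (2024) let covariate laws differ across tasks, but evaluate the target task under the law that supplies its labels. Cortes et al. (2010) analyze importance weighting with a known ratio. Amortila et al. (2024) show that least squares amplifies misspecification under shift, and avoid this when the misspecification is uniformly small. Ben-David and Urner (2012) prove hardness results for adaptation and show that unlabeled data can replace labels. Johansson et al. (2019) and Zhao et al. (2019) show that balanced representations need not transfer.

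*Difference to this work:* A learned representation is accurate only in mean square, and on a population other than the one that supplies the correct labels. We determine how much amplification is then unavoidable.

**(iii) Balancing weights and lower bounds.** Choosing weights against a function class is the idea of discrepancy minimization (Mansour et al., 2009) and minimax balancing (Athey et al., 2018; Hirshberg and Wager, 2021). The latter gives second-order remainders for linear functionals. Hiding a dependence between selection and outcome underlies the impossibility result of Robins and Ritov (1997), and Cai and Guo (2017) use a related sparse construction. We borrow these ideas, along with the truncated second-moment method and Lepski's selection rule.

*Difference to this work:* We estimate a whole effect function, and let the tolerated imbalance depend on the size of each possible error. This yields the exact trade-off among all three sample sizes.

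## 3. Preliminaries

### 3.1 Problem Setup

Let $X$ denote covariates, $T\in\{0,1\}$ a treatment, $Y\in[-1,1]$ an outcome, and $Z=(X,T)$. Put $f^*(x,t)=\mathbb E[Y(t)\mid X=x]$. The goal is to estimate $\tau(x)=f^*(x,1)-f^*(x,0)$ from two independent sources.

**Observational data.** We see $N$ independent pairs $(Z,Y)$ with $Z\sim P$ and $\mathbb E[Y\mid Z]=f^c(Z)$. The covariates follow the population of interest. As in the main theorem of Hatt et al., both treatment groups have the same covariate law. We take $T$ to be a fair coin independent of $X$. It may depend on the potential outcomes, so $f^c$ need not equal $f^*$.

**Randomized data.** We see the covariates of $m$ independent members of the trial population. Attaching a fair coin to each gives $Z_1,\dots,Z_m\sim Q$. A uniformly random subset $I$ of size $n$ is enrolled, and for $i\in I$ we see an outcome with conditional mean $f^*(Z_i)$. The usual setting is $m=n$. The case $m>n$ describes a trial that enrolls at random from a larger pool.

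The error of an estimator is $\epsilon_{\rm PEHE}(\hat\tau)=\mathbb E_P(\hat\tau(X)-\tau(X))^2$.

### 3.2 Assumptions

Let $\Phi$ be a finite class of representations. Let $\mathcal H$ and $\mathcal B$ be finite classes of heads, normalized to take values in $[-\frac14,\frac14]$. We write $h\circ\phi(x,t)=h(\phi(x),t)$. Throughout,

$$\log(|\Phi||\mathcal H|)\le D,\qquad \log|\mathcal B|\le B,\qquad 1\le B\le D,\qquad n\le\min(m,N).$$

For networks stored at fixed precision, $D$ is proportional to the number of weights.

**Assumption 1** (Shared representation). $f^c=h^*\circ\phi^*$ and $f^*=(h^*+\delta^*)\circ\phi^*$ for some $(\phi^*,h^*,\delta^*)\in\Phi\times\mathcal H\times\mathcal B$.

**Assumption 2** (Transfer). For some $\gamma\ge1$ and every $\phi\in\Phi$,

$$\min_{\delta\in\mathcal B}\|\delta\circ\phi-\delta^*\circ\phi^*\|_{L^2(P)}^2\le\gamma\min_{h\in\mathcal H}\|h\circ\phi-h^*\circ\phi^*\|_{L^2(P)}^2 .$$

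This is Condition 1 of Hatt et al., required of every candidate representation.

**Assumption 3** (Discrepancy). $P\le\kappa Q$ and $Q\le AP$.

Thus $\kappa$ limits under-recruitment and $A$ limits over-recruitment. The value $A=\infty$ removes the second restriction, which Hatt et al. do not impose.

### 3.3 Notation

We write $Pu=\int u\,dP$. The norms of $L^2(P)$ and of the observational sample are $\|\cdot\|$ and $\|\cdot\|_N$. Set

$$[u]^2=\|u\|_N^2+\frac DN,\qquad \langle u\rangle_w=\frac1m\sum_{i=1}^m w_iu(Z_i).$$

Let $\mathcal F$ consist of all functions $(h+\delta)\circ\phi$, and let $\mathcal U=\mathcal F-\mathcal F$. Then $|\mathcal F|\le e^{2D}$, $|\mathcal U|\le e^{4D}$, and $\|u\|_\infty\le1$ on $\mathcal U$. Define

$$\Psi_k(a)=\frac{kD/m}{\log\big(1+kD/(ma)\big)},\qquad \varepsilon=\frac{\gamma D}{N},\qquad \omega=\Psi_\kappa(\varepsilon).$$

The function $\Psi_k(a)$ is at least $a$ and increases in both arguments. Multiplying either argument by $c\ge1$ multiplies it by at most $c$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

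## 4. Combining Observational and Randomized Data by Reweighting the Trial

We keep the first step of Hatt et al. and weight their second.

**Step 1 (Representation).** Compute a least-squares fit $(\hat\phi,\hat h)$ to the observational data. Put $\mathcal G=\{(\hat h+\delta)\circ\hat\phi:\delta\in\mathcal B\}$. For $u\in\mathcal U$, let $C(u)=B$ if $u\in\mathcal G-\mathcal G$, and $C(u)=D$ otherwise.

**Step 2 (Weights).** Find the smallest $k\in\{1,2,4,\dots\}$ for which some $w\in[0,k]^m$ satisfies, for all $u,r\in\mathcal U$,

$$[u]^2\le4\langle u^2\rangle_w+\frac{20kC(u)}{m}+\frac{6D}{N},\tag{W1}$$

$$\langle|ur|\rangle_w\le10[u][r]+130\|u\|_\infty\Psi_k([r]^2).\tag{W2}$$

Choose such a $w$ without using $I$ or the trial outcomes. The search ends, because $w=0$ is feasible for large $k$.

**Step 3 (Debiasing).** Minimize $\sum_{i\in I}w_i(f(Z_i)-Y_i)^2$ over $\mathcal G$ to obtain $\hat g$, and over $\mathcal F$ to obtain $\tilde f$. Set

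$$\hat f=\begin{cases}\hat g&\text{if }\|\hat g-\tilde f\|_N^2\le2000kD/n,\\ \tilde f&\text{otherwise.}\end{cases}$$

Return $\hat\tau(x)=\hat f(x,1)-\hat f(x,0)$.

Constraint (W1) keeps enough weight to distinguish hypotheses that differ in the target population. Constraint (W2) stops the weight from concentrating where two otherwise similar hypotheses disagree. Both are linear in $w$. The comparison in Step 3 decides from the data whether to use the observational representation.

## 5. Finite Sample Learning Bounds

### 5.1 Main Results

**Theorem 1** (Adaptive learning bound). *Under Assumptions 1–3, with probability at least $1-9e^{-B}$, the procedure of Section 4 satisfies*

$$\epsilon_{\rm PEHE}(\hat\tau)\lesssim\frac{\kappa B}{n}+\min\Big\{\frac{\kappa D}{n},\ \kappa A\varepsilon,\ \omega\Big\}.$$

*Proof.* See Appendix B. ∎

Define the minimax error $\mathfrak R$ as the infimum of all $\alpha$ with the following property. For every covariate space and all classes of the given sizes, some estimator achieves $\epsilon_{\rm PEHE}\le\alpha$ with probability at least $0.9$ on every instance satisfying Assumptions 1–3.

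**Theorem 2** (Minimax error). *If $B\ge20$, $\kappa\ge2$ and $A\in[2,\infty]$, then*

$$\mathfrak R\asymp\min\Big\{1,\ \frac{\kappa B}{n}+\frac{\kappa D}{n_{\rm eff}}\Big\},\qquad n_{\rm eff}=n+\frac{N}{\gamma A}+m\log\Big(1+\frac{\kappa N}{\gamma m}\Big).$$

*The lower bound persists if $P$ is known and $dQ/dP$ depends on the covariates only through $\phi^*$.*

*Proof.* See Appendix C. ∎

We read off three consequences.

**(i) The size of the observational data.** For $m=n$ and $A=\infty$, we have $n_{\rm eff}\asymp n\log(e+\kappa N/(\gamma n))$. The study enlarges the trial only by a logarithmic factor, even when $\gamma=1$ and $\kappa=2$. The lower bound covers every use of the data, including adversarial balancing and the interpolated samples of CorNet.

**(ii) The direction of the discrepancy.** When $A$ is finite, each observational record is worth at least about $1/(\gamma A)$ trial subjects for learning the representation. This exchange rate depends on over-recruitment, which does not appear in (1).

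**(iii) Covariates without outcomes.** Once $m\ge\kappa N/\gamma$, the error is at most of order $\gamma D/N+\kappa B/n$. This is the fast-rate form of the separation that (1) aimed for. It requires covariates from the trial population, but no additional randomized subjects.

**Remark 1** (No estimator satisfies (1)). Take $m=n$, $N=n^4$, $D=n\log N$, $\kappa=2$, $\gamma=1$ and $A=\infty$. Appendix C.3 gives instances on one of which any estimator has error bounded away from zero with probability at least $1/4$.

These instances lie in the model of Hatt et al. They have common support, at most $e^D$ binary covariates, and a well-conditioned linear representation whose weights have $\ell_1$-norm at most one. The bias is a multiple of the linear observational head, with a factor in $[-1,1]$, so their transfer condition holds. With covariates bounded in sup norm, their constants are $\mathcal C_\Phi=O(\sqrt D)$ and $\mathcal C_{\mathcal H},\mathcal C_{\mathcal B}=O(1)$. Hence (1) tends to zero as $n\to\infty$, while the error does not.

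**Remark 2** (Why $\kappa$ is measured on the covariates). Balance in representation space alone gives no guarantee, by a familiar label-flipping example (cf. Johansson et al., 2019). Let $X=(S,V)$, where $S$ is binary, $V$ is an independent random sign, and $P(S=1)=Q(S=0)=\xi$. Both $\phi_+=V$ and $\phi_-=(1-2S)V$ are perfectly balanced. With $h^*(z,t)=tz/8$, the choices $(\phi^*,\delta^*)=(\phi_+,0)$ and $(\phi_-,-tz/4)$ satisfy Assumption 2 with $\gamma=4$. Their data laws are within $(N+n)\xi$ in total variation. Their effects differ by $1/4$ on $\{S=0\}$.

### 5.2 Well-Conditioned Heads

An arbitrary bias function may be concentrated on a rare subgroup. The next assumption limits this.

**Assumption 4** (Leverage). For all $\phi\in\Phi$ and $\delta,\delta'\in\mathcal B$, the function $u=(\delta-\delta')\circ\phi$ satisfies $\|u\|_\infty^2\le\ell\|u\|^2$.

For linear heads with $\|\phi(x)\|_2\le\Omega$ and $\mathbb E_P\phi\phi^\top\succeq\sigma I$, one can take $\ell=2\Omega^2/\sigma$.

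**Theorem 3** (Second-order rate). *Under Assumptions 1–4, the term $\varepsilon+\ell\omega^2$ can be included in the minimum of Theorem 1. If $B\ge20$, $\kappa\ge2$, $\ell\ge16$ and $A=\infty$, the minimax error under these assumptions is of order*

$$\min\Big\{1,\ \frac{\kappa B}{n}+\min\Big(\frac{\kappa D}{n},\ \omega,\ \varepsilon+\ell\omega^2\Big)\Big\}.$$

*Proof.* See Appendices B and C. ∎

The procedure is unchanged and does not need $\ell$. Even for $m=n$, reweighting replaces $\omega$ by $\varepsilon+\ell\omega^2$. This gain begins only when $\ell\omega\lesssim1$. Up to the logarithm, that requires more than $\ell\kappa D$ trial covariates.

### 5.3 Comparison with Baselines

**Proposition 4.** *Under Assumptions 1–3, the first two bounds in Table 2 hold with probability at least $1-3e^{-B}$. Here $\kappa_{\hat\phi}\le\kappa$ is the largest target-to-trial density ratio of $\hat\phi(X)$.*

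*Proof.* See Appendix B. ∎

*Table 2: Error bounds, up to universal constants.*

| Estimator | Error bound |
|---|---|
| Least squares over $\mathcal F$ on the trial | $\kappa D/n$ |
| Unweighted two-step procedure | $\kappa_{\hat\phi}(A\varepsilon+B/n)$ |
| Procedure of Section 4 | $\kappa B/n+\kappa D/n_{\rm eff}$ |

The second row is a corrected form of (1) for finite classes. By Theorem 2, the trial alone is rate-optimal when the first summand of $n_{\rm eff}$ dominates, and the unweighted two-step procedure is rate-optimal when the second does. The third summand measures what balancing can add.

### 5.4 Sample Complexity

Fix a small target error $\alpha$ in the setting of Theorem 2. Up to constant factors, it is attainable exactly when $n\gtrsim\kappa B/\alpha$ and at least one of the following holds:

$$n\gtrsim\frac{\kappa D}{\alpha},\qquad N\gtrsim\frac{\gamma\kappa AD}{\alpha},\qquad m\log\Big(1+\frac{\kappa N}{\gamma m}\Big)\gtrsim\frac{\kappa D}{\alpha}.$$

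Suppose that $A=\infty$. Without extra covariates, reducing the trial from $\kappa D/\alpha$ subjects by a large factor $L$ requires $\kappa N/(\gamma n)$ to be exponential in $L$. With $m\asymp\kappa D/\alpha$ covariate records, it suffices to randomize $n\asymp\kappa B/\alpha$ subjects and to observe $N\gtrsim\gamma D/\alpha$ records.

## 6. Discussion

An observational study can teach us how covariates affect outcomes. It cannot show whether a trial has recruited the few patients for whom the learned representation fails. In the worst case, checking this costs nearly as many trial covariates as learning the representation from the trial would. The check needs no outcomes, so a trial that enrolls at random from a larger pool should retain the covariates of the whole pool.

Our results have three limits. The minimax statements are worst-case over finite classes, and particular classes may be easier. Step 2 has one constraint for each pair of functions in $\mathcal U$, and we make no claim of computational efficiency. Finally, we have not determined the rate when both $A$ and $\ell$ are finite.

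## Appendix A. Auxiliary Lemmas

**Lemma 5.** *Let $Z_1,\dots,Z_m$ be independent with law $Q$, and let $P\le\kappa Q$. Write $\langle\cdot\rangle_*$ for the average with weights $\frac{dP}{dQ}(Z_i)$. For a bounded function $y$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\langle y\rangle_*\le P(e^y-1)+\kappa x/m.$$

*If $0\le y\le1$, each of the following holds with the same probability:*

$$\langle y\rangle_*\le2Py+\kappa x/m,\qquad Py\le2\langle y\rangle_*+2\kappa x/m.$$

*Proof.* Put $b=\kappa^{-1}dP/dQ\in[0,1]$. Convexity gives $e^{by}\le1+b(e^y-1)$, so $Qe^{by}\le\exp(P(e^y-1)/\kappa)$. Apply Markov's inequality to $\exp\sum_i b(Z_i)y(Z_i)$. For the last two claims, apply the first to $\pm y$, and use $e^y-1\le2y$ and $e^{-y}-1\le-y/2$ on $[0,1]$. ∎

**Lemma 6.** *Each unit of a population has a point $z$, a weight $w\in[0,k]$, and a conditionally independent outcome in $[-1,1]$ with mean $f(z)$. Draw $n$ units, either independently or uniformly without replacement from a finite population. Write $\langle u\rangle$ for the population mean of $wu(z)$.*

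*Let $\hat g$ be the weighted least-squares fit over a finite class $\mathcal K$ of functions into $[-\frac12,\frac12]$. Fix $g^\circ\in\mathcal K$, and put $\Delta=\hat g-g^\circ$ and $r=f-g^\circ$. With probability at least $1-|\mathcal K|e^{-x}$,*

$$\langle\Delta^2\rangle\le4\langle\Delta r\rangle+36kx/n\qquad\text{and}\qquad\langle\Delta^2\rangle\le16\langle r^2\rangle+72kx/n.$$

*Proof.* Fix $g\in\mathcal K$ and put $u=g-g^\circ$. The excess loss of a random unit is $\zeta=wu(g+g^\circ-2Y)$. It satisfies

$$|\zeta|\le3k,\qquad\mathbb E\zeta=\langle u^2\rangle-2\langle ur\rangle,\qquad\mathbb E\zeta^2\le9k\langle u^2\rangle.$$

Take $\theta=1/(18k)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$\mathbb Ee^{-\theta\zeta}\le\exp\Big(-\frac{\langle u^2\rangle-4\langle ur\rangle}{36k}\Big).$$

Under both sampling schemes, $\mathbb E\exp(-\theta\sum_i\zeta_i)\le(\mathbb Ee^{-\theta\zeta})^n$. Without replacement, this is Maclaurin's inequality applied to the unit-level expectations. Thus a function $g$ that violates the first claim has $\sum_i\zeta_i\le0$ with probability at most $e^{-x}$. A union bound proves that claim. The second follows from $4\Delta r\le\Delta^2/2+8r^2$. ∎

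**Lemma 7.** *Let $\mathbb P_0,\dots,\mathbb P_K$ be data laws with effects $\tau_0,\dots,\tau_K$ and a common target law, where $\log K\ge10$. Suppose that, under $\mathbb P_0$ and conditionally on a $\sigma$-field $\mathcal A$, the ratios $L_j=d\mathbb P_j/d\mathbb P_0$ are pairwise independent with mean one. Suppose also that, for $j\ge1$,*

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\tfrac1{10}\log K,\qquad\|\tau_j-\tau_0\|^2\ge\alpha.$$

*Then every estimator has $\epsilon_{\rm PEHE}\ge\alpha/4$ with probability at least $1/4$ under one of these laws.*

*Proof.* Since $s\log s\ge-1$, we have $\mathbb E_j(\log L_j)_+\le\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+1$. Markov's inequality gives $\mathbb P_j(L_j>\sqrt K)\le2/5$.

Put $L_j'=L_j\mathbf 1\{L_j\le\sqrt K\}$. Then $\mathbb E_0(L_j-L_j')\le2/5$ and $\mathbb E_0(L_j')^2\le\sqrt K$. Centering the $L_j'$ at their conditional means and using pairwise independence gives

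$$\mathbb E_0\Big|\frac1K\sum_jL_j-1\Big|\le\frac45+K^{-1/4}<1.$$

So $\mathbb P_0$ is within $1/2$ in total variation of the uniform mixture of the other laws. Consider the test that rejects $\mathbb P_0$ when $\|\hat\tau-\tau_0\|^2\ge\alpha/4$. Its two error probabilities sum to at least $1/2$. The triangle inequality finishes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Theorem 1 and the First Claim of Theorem 3

We intersect nine events, each of which fails with probability at most $e^{-B}$.

**The observational sample.** Lemma 6, with unit weights, $g^\circ=f^c$ and $x=2D$, gives $\|\hat h\circ\hat\phi-f^c\|^2\le72D/N$. Let $g^\circ$ minimize $\|g-f^*\|$ over $\mathcal G$, and put $r^\circ=f^*-g^\circ\in\mathcal U$. By Assumption 2,

$$\|r^\circ\|^2\le(2+2\gamma)\,72D/N\le288\varepsilon.\tag{2}$$

Apply the last two claims of Lemma 5 to $u^2$ on the observational sample, with $Q=P$ and $x=5D$. For all $u\in\mathcal U$, this gives

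$$\|u\|^2\le10[u]^2,\qquad[u]^2\le2\|u\|^2+6D/N.\tag{3}$$

In particular, $[r^\circ]^2\lesssim\varepsilon$. From now on we condition on the observational sample, which fixes $\mathcal G$ and $r^\circ$.

**Feasibility.** Let $k_0$ be the power of two in $[\kappa,2\kappa)$. We show that the true importance weights are feasible at level $k_0$.

Use the last claim of Lemma 5 with $x=3B$ on $\mathcal G-\mathcal G$, and with $x=5D$ on $\mathcal U$. It gives

$$\|u\|^2\le2\langle u^2\rangle_*+10\kappa C(u)/m\qquad(u\in\mathcal U).$$

Together with (3), this implies (W1).

For (W2), fix $u,r\in\mathcal U$. Put $\rho=\|u\|_\infty$, $a=\|r\|^2$ and $\eta_0=k_0D/m$. If $\rho a=0$, then $\langle|ur|\rangle_*=0$ almost surely. Otherwise let

$$\theta=\log(e+\eta_0/a),\qquad y=\theta|ur|/\rho\in[0,\theta].$$

The function $(e^s-1-s)/s^2$ is increasing, and $Py^2\le\theta^2a$. Hence

$$P(e^y-1)\le Py+e^\theta a=Py+ea+\eta_0.$$

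Apply Lemma 5 with $x=9D$, and take a union bound over the at most $e^{8D}$ pairs. We obtain

$$\langle|ur|\rangle_*\le\|u\|\|r\|+\rho\,\frac{ea+10\eta_0}{\theta}\le\|u\|\|r\|+13\rho\,\Psi_{k_0}(a).$$

The last step uses $\theta\ge1$, $a\le\Psi_{k_0}(a)$ and $\eta_0/\theta\le\Psi_{k_0}(a)$. Now (3) gives (W2).

The selected level therefore satisfies $k\le2\kappa$, and so $\Psi_k([r^\circ]^2)\lesssim\omega$.

**The error of $\hat g$.** Given $Z_1,\dots,Z_m$, the weights are fixed and $I$ is a uniform subset. Put $\Delta=\hat g-g^\circ\in\mathcal G-\mathcal G$. Lemma 6 with $x=2B$, followed by (W1), yields

$$[\Delta]^2\lesssim\min\big\{\langle(r^\circ)^2\rangle_w,\ \langle|\Delta r^\circ|\rangle_w\big\}+\frac{\kappa B}{n}+\varepsilon.\tag{4}$$

We bound the minimum in three ways.

- Constraint (W2) with $u=r=r^\circ$ gives $\langle(r^\circ)^2\rangle_w\lesssim\omega$.
- Lemma 5, applied to the single function $(r^\circ)^2$ with both laws equal to $Q$ and $x=B$, gives
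$$\langle(r^\circ)^2\rangle_w\le\frac{2\kappa}{m}\sum_i r^\circ(Z_i)^2\lesssim\kappa A\varepsilon+\frac{\kappa B}{m}.$$
- Under Assumption 4, $\|\Delta\|_\infty\lesssim\sqrt\ell\,[\Delta]$ by (3). Then (W2) gives $\langle|\Delta r^\circ|\rangle_w\lesssim[\Delta](\sqrt\varepsilon+\sqrt\ell\,\omega)$. Solving (4) for $[\Delta]$ gives $[\Delta]^2\lesssim\kappa B/n+\varepsilon+\ell\omega^2$.

Since $[r^\circ]^2\lesssim\varepsilon\le\min(\omega,\kappa A\varepsilon)$, we conclude that

$$[\hat g-f^*]^2\lesssim\frac{\kappa B}{n}+\min\{\omega,\ \kappa A\varepsilon,\ \varepsilon+\ell\omega^2\},\tag{5}$$

where the last entry is present only under Assumption 4.

**The final choice.** Lemma 6 over $\mathcal F$, with reference function $f^*$ and $x=3D$, gives $\langle(\tilde f-f^*)^2\rangle_w\le108kD/n$. By (W1) and $n\le\min(m,N)$, we have $\|\tilde f-f^*\|_N\le b$, where $b^2=500kD/n$.

If Step 3 returns $\hat g$, then $\|\hat g-f^*\|_N\le3b$. If it returns $\tilde f$, then $\|\hat g-f^*\|_N>b\ge\|\tilde f-f^*\|_N$. In both cases,

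$$\|\hat f-f^*\|_N\le\min\{3b,\ \|\hat g-f^*\|_N\}.$$

Finally, $\epsilon_{\rm PEHE}(\hat\tau)\le4\|\hat f-f^*\|^2\le40[\hat f-f^*]^2$. The claims follow from (5) and $D/N\le b^2\lesssim\kappa D/n$. ∎

### B.2 Proposition 4

Use Lemma 6 under $Q$ with unit weights. Over $\mathcal F$, it gives a squared $L^2(Q)$ error of order $D/n$. The first bound follows from $P\le\kappa Q$.

Over $\mathcal G$, it gives $Q\Delta^2\lesssim A\varepsilon+B/n$ by (2). Since $\Delta$ is a function of $(\hat\phi(X),T)$, we have $\|\Delta\|^2\le\kappa_{\hat\phi}Q\Delta^2$. Combining this with (2) proves the second bound. ∎

## Appendix C. Proofs of the Minimax Rates

Appendix B gives the upper bounds, since $\kappa D/n_{\rm eff}\asymp\min\{\kappa D/n,\kappa A\varepsilon,\omega\}$ and $\epsilon_{\rm PEHE}(\hat\tau)\le4$ always. It remains to prove the lower bounds. We may use different classes for different terms. Write

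$$\eta=\kappa D/m,\qquad\eta_n=\kappa D/n.$$

### C.1 The Hard Instances

The idea is that the trial over-recruits carriers of one rare trait among many. Their raised outcomes then look like a larger effect for the whole subgroup.

Fix $v,\pi\in(0,\frac12]$, $s\in(0,1]$ and $\lambda\in[1,\kappa A/2]$. Put $p=\pi/\lambda$ and $K=\lfloor e^D\rfloor-1$, so that $\log K\ge D/2\ge10$.

**Covariates.** Under $P$, let $S\sim\mathrm{Bernoulli}(v)$ be independent of a vector of pairwise independent $\mathrm{Bernoulli}(p)$ traits $V_1,\dots,V_K$.

The traits may simply be independent coordinates. Alternatively, $O(D)$ covariates suffice. Take $U$ uniform on $[0,1)^d$ with $2^d>K$, and put $V_j=\mathbf 1\{a_j^\top U\bmod1<p\}$ for distinct nonzero $a_j\in\{0,1\}^d$. Any two of these vectors are linearly independent, which gives pairwise independence.

The law $Q_0$ differs from $P$ only in that $S\sim\mathrm{Bernoulli}(2v/\kappa)$. For $j\ge1$, obtain $Q_j$ by multiplying the density of $Q_0$ on $\{S=1\}$ by

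$$\Big(\frac\pi p\Big)^{V_j}\Big(\frac{1-\pi}{1-p}\Big)^{1-V_j}.$$

Trait $j$ then has prevalence $\pi$ in that subgroup. For every $j\ge0$, the ratio $dQ_j/dP$ lies in $[1,2]$ on $\{S=0\}$ and in $[1/\kappa,2\lambda/\kappa]$ on $\{S=1\}$. Assumption 3 follows.

**Representations and heads.** For $j\ge1$, set

$$\phi_0=\frac{S(1+sp)}2,\qquad\phi_j=\frac{S(1+sV_j)}2,\qquad\beta_0=\frac{1+s\pi}{8(1+sp)},\qquad\beta_j=\frac18.$$

For $j\ge0$ and $z\in[0,1]$, set

$$h^*(z,t)=\frac{tz}{4\sqrt\gamma},\qquad\delta_j(z,t)=\Big(\beta_j-\frac1{4\sqrt\gamma}\Big)tz.$$

Take $\Phi=\{\phi_0,\dots,\phi_K\}$, $\mathcal H=\{h^*\}$ and $\mathcal B=\{\delta_0,\delta_1\}$. Instance $j$ uses $(Q_j,\phi_j,h^*,\delta_j)$ and outcomes in $\{-1,1\}$, so $\tau_j=\beta_j\phi_j$. These instances have the following properties.

- The coefficient of $\delta_j$ is at most $1/4$ in absolute value, so Assumption 2 holds.
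- We have $\|\phi_j\|_\infty\le1$ and $\|T\phi_j\|^2\ge v/8$, so Assumption 4 holds with $\ell=8/v$.
- The law $P$ is common to all instances, and $dQ_j/dP$ is a function of $\phi_j$.
- Each $\phi_j$ is linear in $(S,SV_1,\dots,SV_K)$, with weights of $\ell_1$-norm at most one.
- Each instance arises from confounding. In the study, let $Y(t)$ have mean $2f^*(X,t)-f^c(X,t)\in[-1,1]$ given $X$ and $T\ne t$.

**Separation.** For $j\ge1$, we have $\tau_j-\tau_0=sS(V_j-\pi)/16$. Since $|V_j-\pi|\ge\pi$,

$$\|\tau_j-\tau_0\|^2\ge v\pi^2s^2/256.$$

**Indistinguishability.** Let $\mathcal A$ be generated by $I$ and all observed values of $S$, $T$ and $Y$. The choices of $\phi_0$ and $\beta_0$ make $\mathbb E[Y\mid S,T]$ the same in all instances, within each source. Outcomes are binary, so all instances agree on $\mathcal A$. Hence $\mathbb E_0[L_j\mid\mathcal A]=1$.

Under instance 0, the traits are independent of $\mathcal A$. Given $\mathcal A$, the ratio $L_j$ depends only on the values of $V_j$ in the sample. The ratios are therefore conditionally pairwise independent.

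For $\{-1,1\}$-valued laws with means $\mu$ and $\mu_0$, where $|\mu_0|\le1/2$, the divergence is at most $2(\mu-\mu_0)^2$. The contributions to $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)$ are thus bounded as follows.

- An observational outcome has mean difference $TSs(V_j-p)/(8\sqrt\gamma)$, and contributes at most $vps^2/\gamma$.
- A trial covariate contributes $(2v/\kappa)\,\mathrm{KL}(\mathrm{Bern}(\pi)\|\mathrm{Bern}(p))\le(2v/\kappa)\pi\log\lambda$.
- A trial outcome has mean difference $TSs(V_j-\pi)/16$, and contributes at most $v\pi s^2/\kappa$.

Put $y=v\pi$. Summing over the $N$, $m$ and $n$ records and applying Lemma 7 gives

$$y\Big(\frac{s^2}{\lambda\varepsilon}+\frac{2\log\lambda}{\eta}+\frac{s^2}{\eta_n}\Big)\le\frac1{20}\quad\Longrightarrow\quad\text{minimax error}\gtrsim\pi ys^2.\tag{6}$$

### C.2 The Cost of the Head

Use the laws $P$ and $Q_0$ with $v=p=1/2$ and $K=\lfloor e^B\rfloor-1$. Let the only representation be the identity, and let $h^*=0$. Take $\delta_0=0$ and $\delta_j=stS(2V_j-1)/4$, where $s^2=\min\{1,\kappa B/(2n)\}$.

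Assumption 2 is trivial, and Assumption 4 holds with $\ell=8$. The conditional independence argument of C.1 applies unchanged. Moreover,

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{ns^2}{16\kappa}\le\frac B{20},\qquad\|\tau_j-\tau_0\|^2=\frac{s^2}{32}.$$

Lemma 7 gives a lower bound of order $\min\{1,\kappa B/n\}$ for both theorems.

### C.3 Proof of Theorem 2

Put $x=\eta/\varepsilon$ and $\psi=x/\log(1+x)$, so that $\omega=\psi\varepsilon$. Since $1\le\psi\le1+x$,

$$\lambda\varepsilon\log\lambda\le\eta\qquad\text{for }1\le\lambda\le\psi.\tag{7}$$

Choose

$$\lambda=\min\{\psi,\kappa A/2\},\qquad y=\tfrac1{80}\min\{1,\lambda\varepsilon,\eta_n\},\qquad s=1,\qquad\pi=\tfrac12,\qquad v=2y.$$

By (7), the three terms on the left of (6) are at most $1/80$, $2/80$ and $1/80$. Hence

$$\mathfrak R\gtrsim\min\{1,\ \eta_n,\ \kappa A\varepsilon,\ \omega\}.$$

Together with C.2, this proves the theorem. For the parameters of Remark 1 and large $n$, we have $\omega\ge1$ and $\eta_n\ge1$. Then $v=1/40$, and the representation has second moment at least $1/160$. ∎

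### C.4 Proof of the Lower Bound in Theorem 3

Put $J(a)=\min\{a,\ell a^2\}$. By C.2, it suffices to prove a lower bound of order $\min\{1,\eta_n,\varepsilon+J(\omega)\}$.

First take $\lambda=1$, $v=\pi=1/2$ and $s^2=\min\{1,\varepsilon,\eta_n\}/10$. The leverage is at most 16, and (6) gives a lower bound of order $\min\{1,\varepsilon,\eta_n\}$. This is enough when $\omega\le2\varepsilon$.

If $\omega>2\varepsilon$, then $x>2$, and so $\omega\le\eta\le\eta_n$. Take

$$\lambda=\psi,\qquad s=1,\qquad y=\tfrac1{80}\min\{1,\omega\},\qquad v=\max\{2y,8/\ell\},\qquad\pi=y/v.$$

Then $v,\pi\le1/2$, and the leverage is at most $8/v\le\ell$. The hypothesis of (6) holds by (7). The resulting lower bound is of order

$$\pi y=\min\{y/2,\ \ell y^2/8\}\asymp\min\{1,J(\omega)\}.$$

The larger of the two lower bounds has the required order. ∎
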